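\documentclass{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{defin}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\renewcommand{\vec}[1]{\mathbf{#1}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}

\begin{document}

\title{On Decoupling Convergence from Overflow in Distributed Algorithms with Limited Communication}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A distributed algorithm that converges linearly can keep doing so when its messages are rounded to a shrinking grid with a fixed number of points. Magn\'usson, Shokri-Ghadikolaei, and Li proved this, with an explicit rate, by a joint induction on the optimization error and the quantization error. We give a simpler proof of their theorem, with the same assumptions, quantizer, and constants. We analyze an auxiliary run in which any message that overflows the grid is delivered exactly. This run converges by one scalar linear recursion. One further estimate shows that it never overflows, so it is the actual run. The argument also covers the small bit budgets for which the grid expands, which the original error bound includes but its proof does not treat.
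\end{abstract}

\section{Introduction}

Processors that solve a learning or optimization problem together must encode their messages with finitely many bits. A fixed resolution generally limits the accuracy that they can reach. A classical remedy is to refine the resolution as the iterates settle. It appears in the work of Tsitsiklis and Luo on convex optimization~\cite{TL} and, under the name of zooming, in quantized control~\cite{BL}. Magn\'usson, Shokri-Ghadikolaei, and Li~\cite[Theorem~1]{MSL} showed that it works for every pseudo-contractive iteration that satisfies two Lipschitz conditions.

The difficulty in such results is a mutual dependence. The iterates converge if the messages stay within range of the grid, and the messages stay within range if the iterates converge. The proof in~\cite{MSL} therefore carries two error bounds through one induction. For proximal gradient methods, Pu, Zeilinger, and Jones~\cite{PZJ} prove convergence conditionally on the absence of overflow and remove the condition in a further lemma. Recent analyses of particular learning methods combine a no-overflow argument with a Lyapunov function~\cite{YMG,MM}. Other works reduce the number of bits by changing the gradient method or its quantizer~\cite{LKH,AK}.

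The closest later work is by Michelusi, Scutari, and Lee~\cite{MSLee}. They treat a wider class of algorithms, using quantizers whose error bound holds for every input and codewords whose length varies. They establish convergence first and count the bits afterwards. We borrow this order of argument and apply it to the fixed-length scheme of~\cite{MSL}. To do so we use the familiar cut-off device from differential equations: modify a system outside a region, and then check that the modified trajectory stays in the region.

This paper offers the following.
\begin{itemize}
\item \emph{Decoupled proof:} We obtain~\cite[Theorem~1]{MSL} from two displayed estimates. The first does not depend on the second, and neither relies on a cited result.
\item \emph{Every bit budget:} The same two estimates give the error bound for all $b\geq1$, whether or not the grid shrinks.
\end{itemize}

\textbf{Notations.} Vectors are set in bold, $\N=\{0,1,\ldots\}$, and $\log$ is the natural logarithm. We write $\|\cdot\|_\infty$ for the maximum norm. Superscripts on vectors and on the radius $r$ are iteration indices.

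\section{Algorithm Model: Messages and Contraction}

There are $N$ nodes, and their joint state $\vec{x}$ lies in a subset $\mathcal{X}$ of a finite-dimensional space with an arbitrary norm $\|\cdot\|$. Node $i$ forms the message $C_i(\vec{x})\in\R^d$, and we write $C=(C_1,\ldots,C_N)$. A map $A:\R^{Nd}\times\mathcal{X}\to\mathcal{X}$ produces the next state from the messages. With exact communication, the algorithm is $\vec{x}^{k+1}=A(C(\vec{x}^k),\vec{x}^k)$.

\begin{defin}[\cite{MSL}]\label{def:linear}
Let $\sigma\in(0,1)$. The algorithm is $\sigma$-linear if there are $\vec{x}^\star\in\mathcal{X}$, $L_A>0$, and $L_C\geq0$ such that
\begin{subequations}
\begin{align}
\|A(C(\vec{x}),\vec{x})-\vec{x}^\star\|&\leq\sigma\|\vec{x}-\vec{x}^\star\|,\label{eq:contr}\\
\|A(\vec{q},\vec{x})-A(\vec{c},\vec{x})\|&\leq L_A\|\vec{q}-\vec{c}\|_\infty,\label{eq:LA}\\
\|C(\vec{x})-C(\vec{y})\|_\infty&\leq L_C\|\vec{x}-\vec{y}\|\label{eq:LC}
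\end{align}
\end{subequations}
whenever $\vec{x},\vec{y}\in\mathcal{X}$ and $\vec{c},\vec{q}\in\R^{Nd}$.
\end{defin}

Examples include gradient descent with a master node and dual decomposition over a graph, both for smooth and strongly convex objectives~\cite[Section~II-B]{MSL}.

\section{Convergence With a Fixed Number of Bits}

We describe the quantized iteration in Section~\ref{sec:alg}, state the theorem in Section~\ref{sec:main}, and compare the two proofs in Section~\ref{sec:comp}.

\subsection{The Quantized Algorithm}\label{sec:alg}

Fix an integer $b\geq1$, the number of bits per coordinate, and put
\[
\tau=\frac{1}{2^b-1}.
\]
Rounding acts on each coordinate separately, so we may treat the $N$ messages as one vector.

\begin{defin}\label{def:quant}
For $\vec{c},\vec{q}\in\R^{Nd}$ and $r\geq0$, the $j$-th coordinate of $\texttt{quant}(\vec{c},\vec{q},r,b)$ is the point nearest to $c_j$ among
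\[
q_j-r+2\tau r\ell,\qquad \ell=0,\ldots,2^b-1.
\]
Ties are settled by any fixed rule.\footnote{This is the nearest-point rule described in the text and in Fig.~1 of~\cite{MSL}. In the closed formula of~\cite[Definition~2]{MSL}, the conditions of the first two cases have $c_j$ and $q_j$ interchanged, which we read as a misprint.}
\end{defin}

The intervals of radius $\tau r$ around these points abut, and their union is the interval of radius $(1+\tau)r$ around $q_j$. Hence
\begin{multline}\label{eq:cover}
\|\vec{c}-\vec{q}\|_\infty\leq(1+\tau)r\\
\Longrightarrow\quad\|\texttt{quant}(\vec{c},\vec{q},r,b)-\vec{c}\|_\infty\leq\tau r.
\end{multline}
We speak of an \emph{overflow} when the premise of Eq.~\eqref{eq:cover} fails.

The quantized algorithm starts from $\vec{x}^0\in\mathcal{X}$ and $\vec{q}^0=\vec{c}^0=C(\vec{x}^0)$. For $k\in\N$ it computes
\begin{subequations}\label{eq:alg}
\begin{align}
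\vec{x}^{k+1}&=A(\vec{q}^k,\vec{x}^k),\\
\vec{c}^{k+1}&=C(\vec{x}^{k+1}),\\
\vec{q}^{k+1}&=\texttt{quant}(\vec{c}^{k+1},\vec{q}^k,r^k,b).\label{eq:algq}
\end{align}
\end{subequations}

\subsection{Main Result: The Linear Rate}\label{sec:main}

\begin{assumption}\label{ass}
The algorithm is $\sigma$-linear, and $D$ is a known number with i) $\|\vec{x}^1-\vec{x}^0\|\leq(1-\sigma)D$ or ii) $\|\vec{x}^0-\vec{x}^\star\|\leq D$.
\end{assumption}

As observed in~\cite{MSL}, condition ii) then holds in either case. Indeed, the first step is exact, so Eq.~\eqref{eq:contr} gives $\|\vec{x}^0-\vec{x}^\star\|\leq\|\vec{x}^0-\vec{x}^1\|+\sigma\|\vec{x}^0-\vec{x}^\star\|$.

\begin{theorem}[{\cite[Theorem~1]{MSL}}]\label{thm}
Under Assumption~\ref{ass}, run Eq.~\eqref{eq:alg} with $r^k=(K/L_A)\alpha^{k+1}D$, where
\[
K=\max\left\{1,\frac{2L_AL_C}{\sigma}\right\},\qquad\alpha=\sigma+\frac{K}{2^b-1}.
\]
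Then
\begin{equation}\label{eq:rate}
\|\vec{x}^k-\vec{x}^\star\|\leq\alpha^kD\quad\text{for all }k\in\N.
\end{equation}
If $\alpha<1$ and $\epsilon>0$, then
\begin{equation}\label{eq:eps}
\|\vec{x}^k-\vec{x}^\star\|\leq\epsilon\quad\text{for all }k\geq\frac{1}{1-\alpha}\log\frac{D}{\epsilon}.
\end{equation}
\end{theorem}
\begin{proof}
See the Appendix.
\end{proof}

In~\cite{MSL}, the requirement $\alpha<1$ appears in the discussion after the theorem. It cannot be dropped from Eq.~\eqref{eq:eps}. The threshold is undefined for $\alpha=1$, and for $\alpha>1$ and $\epsilon<\|\vec{x}^0-\vec{x}^\star\|$ the claim would fail at $k=0$.

\subsection{Comparison to the Proof in~\cite{MSL}}\label{sec:comp}

The simplest earlier proof of Theorem~\ref{thm} that we know is the original one~\cite[Appendix~A]{MSL}. It is already short, and the triangle inequalities behind our Eqs.~\eqref{eq:one} and~\eqref{eq:two} come from it. What we simplify is the argument built on them.

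First, the joint induction disappears. In~\cite{MSL}, each step passes from the old state error and the old quantization error to the new state error, then to a range check, and then to the new quantization error. In our auxiliary run, the quantization error is bounded by construction. The only estimate obtained by induction concerns a scalar linear recursion, and it uses neither $L_C$ nor the particular value of $K$. The range check comes afterwards, when convergence is already known. The price is one sentence that defines the auxiliary run and one that identifies it with the actual run.

Second, we measure the state error in the units of the grid. The theorem then says that this error is at most the grid radius, and the constants $L_A$, $L_C$, and $D$ drop out of both estimates.

Third, the range check in~\cite{MSL} bounds $\alpha^{k+1}+\alpha^k$ by $2\alpha^k$, which requires $\alpha\leq1$. This is the case that matters for convergence, but Eq.~\eqref{eq:rate} is stated there for every $b$. We avoid the restriction by using the half cell beyond each end of the grid, which accounts for the factor $1+\tau$ in Eq.~\eqref{eq:cover}.

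\section{Conclusions}

We reproved the linear convergence theorem of~\cite{MSL} by allowing overflowing messages to be sent exactly and then showing that none occurs. The quantizer enters only through Eq.~\eqref{eq:cover}, so the proof applies unchanged to any other deterministic quantizer with that property. It would be interesting to see whether the same device shortens the analysis of schemes with delayed messages.

\appendix[Proof of Theorem~\ref{thm}]

\textbf{Eq.~\eqref{eq:rate}:} Put $R_k=(K/L_A)\alpha^kD$, so that
\[
r^k=R_{k+1}=\sigma R_k+K\tau R_k.
\]
Consider the auxiliary run that has the same initialization and follows Eq.~\eqref{eq:alg}, except that it sets $\vec{q}^{k+1}=\vec{c}^{k+1}$ whenever Eq.~\eqref{eq:algq} would overflow. In this proof, $\vec{x}^k,\vec{c}^k,\vec{q}^k$ denote its iterates. By Eq.~\eqref{eq:cover}, they satisfy $\|\vec{q}^k-\vec{c}^k\|_\infty\leq\tau R_k$ for all $k$, whether or not overflows occur.

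Let $e_k=(K/L_A)\|\vec{x}^k-\vec{x}^\star\|$. Comparing $\vec{x}^{k+1}$ with $A(\vec{c}^k,\vec{x}^k)$ and using Eqs.~\eqref{eq:contr} and~\eqref{eq:LA}, we get
\begin{equation}\label{eq:one}
e_{k+1}\leq\sigma e_k+K\tau R_k.
\end{equation}
The sequence $R_k$ satisfies this recursion with equality, and $e_0\leq R_0$. Hence $e_k\leq R_k$ for all $k$, which is Eq.~\eqref{eq:rate} for the auxiliary run.

Since $L_C\leq(\sigma/2)(K/L_A)$, Eq.~\eqref{eq:LC} and the triangle inequality now give
\begin{equation}\label{eq:two}
\begin{aligned}
\|\vec{c}^{k+1}-\vec{q}^k\|_\infty&\leq\tfrac{\sigma}{2}(e_{k+1}+e_k)+\tau R_k\\
&\leq(\sigma+\tau)\max\{R_k,R_{k+1}\}\\
&\leq(1+\tau)R_{k+1}.
\end{aligned}
\end{equation}
The last step uses $\sigma<1$ and $(\sigma+\tau)R_k\leq R_{k+1}$, which holds because $K\geq1$. Thus the auxiliary run never overflows, and so it is the run of Eq.~\eqref{eq:alg}.

\textbf{Eq.~\eqref{eq:eps}:} For the stated $k$ we have $\alpha^kD\leq\exp(-(1-\alpha)k)D\leq\epsilon$. This completes the proof.\hfill$\square$

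\begin{remark}
In the special case $K\geq2$, a Lyapunov function in the spirit of~\cite{YMG} can replace the auxiliary run. Define $e_k$ as above for the actual run, and let $V_k=\sigma e_k+K\|\vec{q}^k-\vec{c}^k\|_\infty$. The same triangle inequalities give $e_{k+1}\leq V_k$ and $\|\vec{c}^{k+1}-\vec{q}^k\|_\infty\leq\frac12(e_{k+1}+V_k)\leq V_k$. By Eq.~\eqref{eq:cover}, $V_k\leq r^k$ therefore implies $V_{k+1}\leq(\sigma+K\tau)r^k=r^{k+1}$. As $V_0\leq r^0$, we obtain $e_{k+1}\leq r^k$ for all $k$. The proof above does not use this remark.
\end{remark}

\end{document}
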